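# A one-nat limit to splitting topics into dialects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model can raise its likelihood by splitting a true topic into spurious "dialects". Lancichinetti et al. computed the gain for a family of two-way splits, and observed numerically that fitted topics tend to have equal sizes. We determine how far splitting can go in their analytical setting: an infinite corpus of $L$-word documents, each assigned to a single topic. If $k\to\infty$ and $\log k=o(L)$, no choice of $k$ dialects gains more than $\log k-1+o(1)$ nats per document, whatever the word frequencies. The bound is attained when every word has probability $o(1/(L\log k))$, and it can fail when $k$ is exponential in $L$. In the regime where it is attained, we fit a fixed number of separated true topics with many topics and a symmetric prior. We prove that every asymptotically optimal model has asymptotically equal topic sizes, and that two such models can have vanishing similarity.

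---

Topic models such as latent Dirichlet allocation (LDA) [1] are fitted by maximizing a likelihood, and part of that likelihood can be earned by fitting noise. Lancichinetti, Sirer, Wang, Acuna, Körding and Amaral [2] measured this effect on a corpus whose topics are languages. They divided English into two dialects and assigned each English document to the dialect that fits it better. Their splits gain between about $1/\pi$ and $(\log2)^2$ per document. Naming the dialect costs $\log 2$, so a model that learns its topic probabilities still prefers the undivided language. They also found numerically that the effective number of topics returned by LDA stays close to the number requested.

Both findings raise the question of what the best possible dialects achieve. Repeating the split of Ref. [2] on disjoint sets of words gains about $0.69\log k$ with $k$ dialects. This suggests that finer fragmentation is penalized more and more. The standard upper bound on the gain, which follows from subadditivity of entropy (see, e.g., Ref. [3]), is $\log k$. It leaves open that fragmentation is not penalized at all.

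Related quantities have been studied in other settings. Kearns, Mansour and Ng [4] showed that hard assignment trades the quality of the fit against the entropy of the partition, which favors balanced clusters. The constants $1/\pi$ and $(\log 2)^2$ also appear as capacities of specific channels in fingerprinting and group testing [5]. In channel simulation, random codebooks bring the entropy of an index within a logarithmic term of the information it carries [6,7]. That term disappears for channels whose likelihood ratio is flat on its support [8]. These coding results supply good dialects, but they do not say whether a carefully designed family could do better.

Here we show that the penalty tends to exactly one nat per document, provided that the number of dialects is large but subexponential in the document length and that individual words are rare. The main contribution is the converse, which holds for arbitrary dialects and arbitrary word frequencies. The exact constant then lets us turn the tendency toward equal sizes into a theorem about global maximizers.

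## I. Every document in a small topic costs one nat

We begin with a single language. A document consists of $L$ independent words $W_1,\dots,W_L$, drawn from a distribution $\mu$ on a finite vocabulary. Logarithms are natural. A dialect is any word distribution $q_t$, and its likelihood ratio on the document is

$$\Lambda_t=\prod_{i=1}^L\frac{q_t(W_i)}{\mu(W_i)}.$$

The largest gain per document available to $k$ dialects is

$$C_k=\max_{q_1,\dots,q_k}\mathbb E\log\max_t\Lambda_t .$$

The calculation in Sec. S10.1 of Ref. [2] gives lower bounds on $C_2$.

An *assignment rule* is a function $T$ of the word counts of the document, so it ignores word order. The *size* of topic $t$ is $p_t=P(T=t)$. For a given rule, the best $q_t$ is the law of $W_1$ given $T=t$, and the gain is then $L\,I(W_1;T)$, where $I$ is mutual information. Naming the topic costs at least the entropy $H(T)$. Independence of the words gives the standard bound

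$$L\,I(W_1;T)\le H(T).\tag{1}$$

Our main result improves this bound by one nat for each document placed in a small topic.

**Theorem 1.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all $L$ and $\mu$. Let $T$ be an assignment rule with $H(T)\le\delta L$, and let $\beta$ be the total size of the topics with $p_t\le\delta$. Then*

$$L\,I(W_1;T)\le H(T)-\beta+\varepsilon.\tag{2}$$

*Moreover, $C_k\le\log k-1+\varepsilon$ whenever $1/\delta\le k\le e^{\delta L}$.*

The loss comes from treating a document as a bag of words. A rule that could see word order might choose $T=W_1$, and then $\sum_iI(W_i;T)=H(T)$.

The proof is in Secs. S1 and S2 of the Supplementary Information (SI). Informally, a dialect has two efficient ways to single out a rare class of documents.

The first is to require that a set of words be *absent*. Such requirements are nearly positively correlated, so the classes overlap at least as much as independent events would. The overlaps cost one nat.

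The second is to require that a very rare word be *present*, as in min-wise hashing [9]. These classes can be made disjoint. However, the dialect generates the required number of copies of the word with probability at most about $1/e$, which again costs one nat. The proof shows that no other kind of dialect, and no combination of the two, does better.

## II. Dialects that reach the limit

Let $\mu_*$ be the largest word probability. For the equiprobable vocabulary of $N_w$ words used in Ref. [2], $\mu_*=1/N_w$.

**Theorem 2.** *(a) For all $k$, $L$ and $\mu$,*

$$C_k\ge\frac{\log k!}{k}-L^2\mu_*\,(k^{1/L}-1).$$

*Consequently, if $k\to\infty$, $\log k=o(L)$ and $\mu_*L\log k\to0$, then*

$$C_k=\log k-1+o(1).\tag{3}$$

*(b) If $Q$ is a prime power and $k=Q^L+Q^{L-1}$, then*

$$C_k\ge\log k-\frac1Q-\frac{1+\log Q}{Q-1}-QL^2\mu_* .$$

In part (a), dialect $j$ deletes a random set of words, chosen so that about one document in $j$ avoids them all. Each document takes the most restrictive dialect that can produce it. This is a form of rejection sampling, as in Refs. [6–8]. Any equiprobable vocabulary with $N_w\ge L^2$ satisfies the condition on $\mu_*$.

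Part (b) shows that the hypothesis $\log k=o(L)$ cannot be relaxed to $\log k=O(L)$. For a large enough equiprobable vocabulary, the penalty is below $0.86$ at $Q=5$, and it tends to zero as $Q$ grows. These dialects are defined by random linear equations, a device borrowed from retrieval data structures [10].

## III. The most likely topics are equally sized

We now consider a corpus with $m$ true topics. A document selects a topic $Z=i$ with probability $f_i$ and draws its $L$ words independently from $\mu_i$. Vocabularies may overlap, and $\mu_*$ now denotes the largest word probability in any true topic.

A fitted model has $K$ topics $q_t$, prior probabilities $\pi_t$ and an assignment rule $T$. Its log-likelihood per document and that of the generative model are

$$F=\mathbb E\log\Big[\pi_T\prod_{i=1}^Lq_T(W_i)\Big],\qquad F_{\rm true}=\mathbb E\log\Big[f_Z\prod_{i=1}^L\mu_Z(W_i)\Big].\tag{4}$$

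The model is *symmetric* if $\pi_t=1/K$ for all $t$. Following Ref. [2], its *effective number of topics* is $e^{H(T)}$. We write $D$ for the Kullback–Leibler divergence.

**Theorem 3.** *Fix $m$, positive fractions $f_1,\dots,f_m$, and $c>0$. Consider a sequence of corpora with $L\to\infty$ whose true topics are at pairwise total variation distance at least $c$. Let $\log K=o(L)$.*

*(a) For any sequence $\eta\to0$, let $\beta$ be the total size of the fitted topics with $p_t\le\eta$. Uniformly over all models,*

$$F\le F_{\rm true}-\beta-D(p\|\pi)+o(1).$$

*Assume in addition that $K\to\infty$ and $\mu_*L\log K\to0$.*

*(b) The maximum of $F$ over symmetric models is $F_{\rm true}-1+o(1)$. Every symmetric model within $o(1)$ of this maximum satisfies*

$$e^{H(T)}=(1-o(1))K,\qquad\sum_t\Big|p_t-\frac1K\Big|\to0 .$$

*In such a model, true topic $i$ is the most frequent source of documents for $(f_i+o(1))K$ of the fitted topics.*

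*(c) There are two symmetric models, both within $o(1)$ of the maximum, whose Best Match similarity (see Methods) tends to zero.*

Part (b) needs the exact constant. Upper and lower bounds that differed by $O(1)$ would only show that the effective number of topics is a positive fraction of $K$.

## IV. Conclusions

Under the conditions of Eq. (3), the overfitting gain of Ref. [2] can be raised to $\log k-1+o(1)$ and no further. Under those of Theorem 3, the generative model beats the best completely fragmented model by one nat per document. With a symmetric prior and many surplus topics, equal sizes and poor reproducibility are properties of the objective: both persist when it is optimized to within $o(1)$.

These statements concern infinite corpora and one topic per document. They do not cover fractional topic mixtures or the exact marginal likelihood, under which duplicating a topic is free. They are asymptotic, and the proof gives no useful numerical improvement on Eq. (1) for small $k$. We leave open the limiting penalty when $(\log k)/L$ tends to a positive constant.

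## V. Methods

### A. The likelihood

Equation (4) is the objective used in the analytical part of Ref. [2]. With the best assignment rule, it is also the limit of the variational bound of LDA [1] when the Dirichlet parameters are $\kappa\pi_t$ and $\kappa\to0$ with the model fixed (SI, Sec. S5).

### B. Comparing models

We use the Best Match similarity of Ref. [2]. It scores two topics by one minus the total variation distance between their distributions over documents. For assignment rules $T$ and $T'$ with joint law $P(t,t')$, this score equals $P(t,t')/\max(p_t,p'_{t'})$. Hence

$$\mathrm{BM}(T\to T')=\sum_tp_t\max_{t'}\frac{P(t,t')}{\max(p_t,p'_{t'})}.$$

The similarity $\mathrm{BM}$ is the average of the two directions. The correction for chance used in Ref. [2] can only lower it.

---

# Supplementary Information

## Outline

- Sec. S1 proves three estimates, on independent events, absent words and present words.
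- Sec. S2 proves Theorem 1.
- Sec. S3 gives the constructions of Theorem 2.
- Sec. S4 proves Theorem 3.
- Sec. S5 is an appendix on the variational bound.

## S1. Three estimates

### S1.1 Independent events

**Lemma 1.** *Let $E_1,\dots,E_r$ be independent events with probabilities $v_j$. For $a>0$ and $y_j\ge0$,*

$$\mathbb E\log\max\big(a,\max_jy_j1_{E_j}\big)\le\log\Big(ea+\sum_je^{v_j}v_jy_j\Big)-1 .$$

*Proof.* Discard the indices with $y_j\le a$ and sort the others by increasing $y_j$. Let $G_j$ be the left side computed with the first $j$ events, and put $Y_j=e^{G_j+1}$. Then $Y_0=ea$ and $G_j=(1-v_j)G_{j-1}+v_j\log y_j$. The weighted inequality of arithmetic and geometric means, together with $(1-v)e^v\le1$, gives

$$Y_j=(e^{v_j}Y_{j-1})^{1-v_j}(e^{v_j}y_j)^{v_j}\le Y_{j-1}+v_je^{v_j}y_j .$$

Summing over $j$ proves the claim. ∎

### S1.2 Absent words

If the document length were Poisson, events of the form "no word of $S$ occurs" would be positively correlated, by Harris's inequality [11]. For a fixed length this is false. The next lemma is a substitute whose error does not depend on the length or on the number of events.

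**Lemma 2.** *Let $0<\gamma\le1/2$ and $0<s\le\gamma/4$. Draw $n$ independent words from $\mu$. Let $S_j$ be finitely many sets with $s_j=\mu(S_j)\le s$, and let $E_j$ be the event that no word falls in $S_j$. Put $v_j=P(E_j)$ and $\lambda=\sum_jv_j$. Then*

$$P(\text{no }E_j\text{ occurs})\ge\prod_j(1-v_j)-\gamma-\frac{8\lambda}{\gamma^2}\,s\log\frac es .$$

*Proof.* We may assume that all $s_j>0$, since otherwise the product vanishes. Let $M_j(i)$ be the conditional probability of $E_j$ given the first $i$ words. It equals either $0$ or $(1-s_j)^{n-i}$, and its mean is $v_j$. Define

$$\Psi_i=\prod_j\big(1-(1-\gamma)M_j(i)\big).$$

Then $\Psi_0\ge\prod_j(1-v_j)$ and $\mathbb E\Psi_n\le P(\text{no }E_j\text{ occurs})+\gamma$. It remains to bound the decrease of $\mathbb E\Psi_i$.

Condition on the first $i<n$ words, and write $1_j$ for the indicator that the next word lies in $S_j$. Then

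$$\frac{\Psi_{i+1}}{\Psi_i}=\prod_j\big(1+c_j(1_j-s_j)\big),\qquad c_j=\frac{(1-\gamma)M_j}{(1-s_j)(1-(1-\gamma)M_j)}\le\frac{2M_j}{\gamma}.$$

In particular $c_js_j\le1/2$. Call $j$ *light* at step $i$ if $(1-s_j)^{n-i}\le s$, and *heavy* otherwise. Let $A$ and $B$ be the products of the light and heavy factors, and set

$$\sigma=\sum_jc_js_j,\qquad\sigma_h=\sum_{\rm heavy}c_js_j,\qquad w=\sum_{\rm light}c_j^2s_j .$$

We have $A\ge\max(0,1-\sigma)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we also have $\mathbb EA\ge1+\mathbb E\log A\ge1-w$. Finally,

$$B\ge(1-\sigma_h)\Big(1+\sum_{\rm heavy}c_j1_j\Big).$$

If $\sigma_h\le1$, these bounds give

$$\mathbb E[AB]\ge(1-\sigma_h)\big(1-w+(1-\sigma)\sigma_h\big)\ge1-w-2\sigma\sigma_h .$$

If $\sigma_h>1$, the last expression is negative, so it is still a lower bound.

Because $\Psi_i\le\exp(-\frac12\sum_jM_j)$, we have $\Psi_i\sigma\le2s/\gamma$. Removing the conditioning yields

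$$\mathbb E\Psi_{i+1}\ge\mathbb E\Psi_i-\mathbb Ew-\frac{4s}{\gamma}\,\mathbb E\sigma_h .$$

We now sum over $i$. For each $j$ we have $\mathbb EM_j(i)^2=v_j(1-s_j)^{n-i}$, and the sum of $s_j(1-s_j)^{n-i}$ over its light steps is at most $s$. Thus $\sum_i\mathbb Ew\le4\lambda s/\gamma^2$. Each $j$ has at most $\log(1/s)/s_j$ heavy steps, so $\sum_i\mathbb E\sigma_h\le2\lambda\log(1/s)/\gamma$. The total decrease is at most $8\lambda\gamma^{-2}s\log(e/s)$. ∎

### S1.3 Present words

A dialect that is close to $\mu$ can reach a very large likelihood ratio only through words that it strongly favors. The following lemma limits how often it lands near a prescribed large value. The antichain argument goes back to Erdős [12], and Poisson-type bounds with the constant $1/e$ appear in the work of Fox, Kwan and Sauermann [13].

**Lemma 3.** *Fix $R',\ell,\gamma>0$. The following holds whenever $L$ and $z$ are sufficiently large. Let $q$ be supported within the support of $\mu$, with*

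$$h^2:=\sum_w\big(\sqrt{q(w)}-\sqrt{\mu(w)}\big)^2\le R'/L .$$

*If the $L$ words are drawn from $q$, its likelihood ratio $\Lambda$ satisfies*

$$P(z\le\log\Lambda\le z+\ell)\le e^{-1}+\gamma .$$

*Proof.* Let $\xi=\log(q(W)/\mu(W))$ with $W\sim q$. Then

$$\mathbb E(1-e^{-\xi/2})=h^2/2,\qquad\mathbb E(1-e^{-\xi/2})^2\le h^2 .$$

The second relation implies $P(\xi>1)\le7h^2$. Call a value *low* if it is at most $1$, *high* if it exceeds $1+\ell$, and *middle* otherwise.

Generate the $L$ terms of $\log\Lambda$ as follows. First decide which positions are middle, and draw their values. At each of the remaining $L'$ positions, draw a low value and a high value from the respective conditional laws. Then select the high one with probability $b=P(\text{high}\mid\text{not middle})$. For large $L$ we have $b\le14h^2$. If $b=0$, no high values are needed.

Let $X_0$ be the sum obtained when no high value is selected. We use the identity

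$$e^{\xi/2}-1=(1-e^{-\xi/2})+e^{\xi/2}(1-e^{-\xi/2})^2 .$$

Since $1-e^{-\xi/2}$ is positive on high values, it gives

$$\mathbb E\big[(e^{\xi/2}-1)1_{\text{not high}}\big]\le h^2/2+e^{(1+\ell)/2}h^2 .$$

The low values that replace high ones contribute at most a further $7h^2$. The terms of $X_0$ are independent, so Markov's inequality gives

$$P(X_0\ge z)\le\exp\big[(8+e^{(1+\ell)/2})R'-z/2\big].$$

This is at most $\gamma/2$ for large $z$.

Now condition on everything except the selections, and suppose that $X_0<z$. Each selection raises the sum by more than $\ell$. The sets of selections that put the sum in $[z,z+\ell]$ therefore form an antichain $\mathcal A$, which does not contain the empty set. The LYM inequality [14] states that

$$\sum_{U\in\mathcal A}\binom{L'}{|U|}^{-1}\le1 .$$

Hence $P(\mathcal A)\le\max_{j\ge1}P(\mathrm{Bin}(L',b)=j)$.

This binomial law is within total variation distance $L'b^2$ of a Poisson law [15], and no Poisson law gives more than $1/e$ to a positive integer. Since $L'b^2\le196R'^2/L\le\gamma/2$ for large $L$, the lemma follows. ∎

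## S2. Proof of the one-nat bound

We remove words of probability zero from the vocabulary. A dialect gains nothing by using them.

**Proposition.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $q_t$ be finitely many dialects, and let $p$ be any positive probability vector with entropy at most $\delta L$. Put*

$$x_t=\theta_tp_t\Lambda_t,\qquad\theta_t=\begin{cases}1&\text{if }p_t\le\delta,\\1/e&\text{if }p_t>\delta.\end{cases}$$

*Then $\mathbb E\log\max_tx_t\le-1+\varepsilon$.*

This implies Theorem 1. Given a rule $T$, let $p$ be its law and let $q_t$ be the law of $W_1$ given $T=t$. Since $T$ ignores word order, every position has this conditional law. Therefore

$$\mathbb E\log x_T=-(1-\beta)-H(T)+L\,I(W_1;T),$$

and Eq. (2) follows from $x_T\le\max_tx_t$. The bound on $C_k$ follows by taking $p_t=1/k$.

We prove the proposition in four steps. If the topics with $p_t\le\delta$ have total weight at most $\varepsilon/2$, then $\mathbb E\sum_tx_t\le(1+\varepsilon)/e$, and Jensen's inequality suffices. Otherwise the entropy condition gives $\delta L\ge(\varepsilon/2)\log(1/\delta)$. We can therefore make $L$ as large as needed by taking $\delta$ small.

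Set

$$a=\varepsilon/20,\qquad\gamma=a^2,\qquad\ell=\log\frac{2}{a^2\gamma}.$$

All requirements on $\delta$ below depend only on $\varepsilon$.

### S2.1 Discarding inefficient dialects

Define

$$\phi(x)=\log\min\{\max(x,a),1/a\},\qquad g(x)=\min\{x,\ 1/a,\ (2x-a)_+\}.$$

Both functions are nondecreasing, their Lipschitz constants are $1/a$ and $2$, and $\phi\circ g=\phi$. Since $\log x\le\phi(x)+ax$ and $\mathbb E\sum_tx_t\le1$,

$$\mathbb E\log\max_tx_t\le\mathbb E\phi(\max_tx_t)+a.\tag{S1}$$

Let $P_t$ be the law of a document drawn from $q_t$, and put

$$\omega_t=P_t\big(a/2\le x_t\le1/(a\gamma)\big).$$

This is the probability that $\log\Lambda_t$ lies in a given interval of length $\ell$. The function $g$ vanishes below $a/2$ and satisfies $g(x)\le\gamma x$ above $1/(a\gamma)$. A change of measure thus gives

$$\mathbb Eg(x_t)\le\theta_tp_t(\omega_t+\gamma).\tag{S2}$$

Discard every dialect with $\omega_t<\gamma$ or $p_t<e^{-\sqrt\delta L}$. By the entropy condition, the second class has total weight at most $\sqrt\delta$, which we take to be at most $\gamma$. The sum of $\mathbb Eg(x_t)$ over the discarded dialects is then at most $3\gamma$. Removing them lowers $\mathbb E\phi(\max_tx_t)$ by at most $3\gamma/a$. From now on $t$ ranges over the retained dialects, and an empty maximum is zero.

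### S2.2 The retained dialects act by deleting words

We use Esseen's concentration inequality [16]. There is an absolute constant $A_0$ such that, for independent copies $\xi,\xi',\xi_1,\dots,\xi_L$ of a real random variable and any interval $J$ of length $\ell\ge1$,

$$P\Big(\sum_i\xi_i\in J\Big)\le A_0\ell\,\big(L\,\mathbb E\min\{1,(\xi-\xi')^2\}\big)^{-1/2}.$$

Apply it to $\xi=\log(q_t(W)/\mu(W))$ with $W\sim q_t$, and set $R=\max\{1,(A_0\ell/\gamma)^2\}$. Since $\omega_t\ge\gamma$, some possible value $u_t$ of $\xi'$ satisfies

$$\mathbb E\min\{1,(\xi-u_t)^2\}\le R/L .$$

Let $G_t$ be the nonempty set of words with $q_t(w)>0$ and $|\xi(w)-u_t|\le1$. Let $S_t$ be its complement, and put $s_t=\mu(S_t)$ and $\nu_t=\mu(\cdot\mid G_t)$. Thus $\nu_t$ is the dialect that simply deletes $S_t$. We have $q_t(S_t)\le R/L$. Also, because $|1-e^{u/2}|\le|u|$ for $|u|\le1$,

$$\sum_w\Big(\sqrt{q_t(w)}-e^{u_t/2}\sqrt{\mu(w)}\,1_{G_t}(w)\Big)^2\le R/L .$$

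Write $\rho(q,q')=\sum_w\sqrt{q(w)q'(w)}$. The last display bounds the squared distance from the unit vector $\sqrt{q_t}$ to the line through $\sqrt{\nu_t}$, so

$$1-\rho(q_t,\nu_t)^2\le R/L.\tag{S3}$$

Recall that $\rho$ is multiplicative over product measures, and that total variation distance is at most $\sqrt{1-\rho^2}$.

Let $n=\lfloor\gamma^2L/R\rfloor$, which is at least $\gamma^2L/(2R)$ for large $L$. Define $x'_t$ in the same way as $x_t$, but with $\nu_t$ in place of $q_t$ on the last $n$ words. Equation (S3) gives

$$\mathbb E|x_t-x'_t|=\theta_tp_t\,\|q_t^{\otimes n}-\nu_t^{\otimes n}\|_1\le2\gamma\,\theta_tp_t .$$

Replacing every $x_t$ by $x'_t$ therefore changes $\mathbb E\phi(\max_tx_t)$ by at most $2\gamma/a$. Using Eq. (S2) and $g(x)\le x$, we also get

$$\mathbb Eg(x'_t)\le\theta_tp_t\min\{1,\ \omega_t+5\gamma\}.\tag{S4}$$

The deleted sets are uniformly small. Indeed, Markov's inequality applied to $\Lambda_t^{-1/2}$ gives

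$$\gamma\le P_t\Big(\Lambda_t\le\frac{e}{a\gamma p_t}\Big)\le\Big(\frac{e}{a\gamma p_t}\Big)^{1/2}\rho(q_t,\mu)^L .$$

Since $p_t\ge e^{-\sqrt\delta L}$, it follows that

$$s_t\le q_t(S_t)+\sqrt{1-\rho(q_t,\mu)^2}\le\frac RL+\Big(\sqrt\delta+\frac1L\log\frac{e}{a\gamma^3}\Big)^{1/2}=:s .$$

The bound $s$ tends to zero with $\delta$.

### S2.3 Comparing with independent events

Condition on the first $L-n$ words. Then $g(x'_t)=y_t1_{E_t}$, where $y_t\in[0,1/a]$ is fixed and $E_t$ is the event that the last $n$ words avoid $S_t$. Its probability $v_t=(1-s_t)^n$ does not depend on the conditioning. We have

$$\phi(\max_tx'_t)=\log a+\int_a^{1/a}1\{E_t\text{ occurs for some }t\text{ with }y_t>u\}\,\frac{du}{u}.$$

For each $u$, apply Lemma 2 to the events with $y_t>u$. Their probabilities sum to at most $a^{-1}\sum_tv_ty_t$, whose mean over the first $L-n$ words is at most $1/a$. For small $\delta$, the mean error in Lemma 2 is therefore at most $2\gamma$.

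After integrating over $u$, we may replace the $E_t$ by independent events of the same probabilities, at a cost of at most $4\gamma\log(1/a)$. Lemma 1, followed by Jensen's inequality over the first $L-n$ words, gives

$$\mathbb E\phi(\max_tx'_t)\le\log\Big(ea+\sum_te^{v_t}\,\mathbb Eg(x'_t)\Big)-1+4\gamma\log\frac1a.\tag{S5}$$

### S2.4 The contribution of each dialect

We claim that

$$e^{v_t}\,\mathbb Eg(x'_t)\le(1+17\gamma)\,p_t.\tag{S6}$$

There are three cases, each of which uses Eq. (S4).

1. If $p_t>\delta$, then $\theta_t=1/e$, and the left side is at most $p_t$.

2. If $p_t\le\delta$ and $v_t\le\gamma$, the left side is at most $e^\gamma p_t$.

3. If $p_t\le\delta$ and $v_t>\gamma$, then $s_t\le\log(1/\gamma)/n$. Since $\rho(\nu_t,\mu)^2=1-s_t$, Eq. (S3) and the triangle inequality give
$$\|\sqrt{q_t}-\sqrt\mu\|_2^2\le4R/L+4s_t\le R'/L,$$
where $R'$ depends only on $\varepsilon$. The interval defining $\omega_t$ starts at $z=\log(a/(2p_t))\ge\log(a/(2\delta))$. For small $\delta$, Lemma 3 gives $\omega_t\le e^{-1}+\gamma$. The left side is then at most $e(e^{-1}+6\gamma)p_t$.

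This proves Eq. (S6). Combining Eqs. (S1), (S5) and (S6) with the costs of discarding and replacing dialects, we obtain

$$\mathbb E\log\max_tx_t\le-1+a+\frac{5\gamma}{a}+4\gamma\log\frac1a+ea+17\gamma\le-1+20a .$$

Since $20a=\varepsilon$, the proposition and Theorem 1 follow. ∎

## S3. Constructing the dialects

### S3.1 Random deletions

For $j=1,\dots,k$, let $V_j$ contain each word with probability $j^{-1/L}$, independently over words and over $j$. Set $q_j=\mu(\cdot\mid V_j)$, with an arbitrary choice if $\mu(V_j)=0$. Assign a document to the largest index $J$ for which $V_J$ contains all its words. Such an index exists because $V_1$ is the whole vocabulary.

Fix a document of positive probability. The events that $V_j$ contains it are independent, and each has probability at least $1/j$. Hence

$$P(J\le j)\le\prod_{i=j+1}^k\Big(1-\frac1i\Big)=\frac jk.\tag{S7}$$

It follows that $\mathbb E\log J\ge(\log k!)/k\ge\log k-1$.

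The event $J=j$ involves only the words of the document, whose total probability is at most $L\mu_*$. Therefore

$$\mathbb E[\mu(V_j)\mid J=j]\le j^{-1/L}\big(1+L\mu_*(j^{1/L}-1)\big).$$

Since $\Lambda_J=\mu(V_J)^{-L}$, Jensen's inequality gives, for every fixed document,

$$\mathbb E\log\Lambda_J\ge\frac{\log k!}{k}-L^2\mu_*(k^{1/L}-1).\tag{S8}$$

Averaging over documents shows that some choice of the sets attains this value. Together with Theorem 1, this proves Theorem 2(a). ∎

### S3.2 Linear equations

Give each word an independent uniform label $(\mathbf a_w,b_w)\in\mathbb F_Q^L\times\mathbb F_Q$. For each $\mathbf c\in\mathbb F_Q^L$, form a dialect by conditioning $\mu$ on $\{w:\mathbf a_w\cdot\mathbf c=b_w\}$, again with an arbitrary choice if this set has probability zero. Add $Q^{L-1}$ dialects drawn independently as in Sec. S3.1.

Fix a document. The vectors $\mathbf a_w$ of its distinct words are linearly dependent with probability at most $\sum_{i=1}^LQ^{i-1-L}\le1/(Q-1)$.

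If they are independent, choose a solution $\mathbf c$ of the document's equations, using only the labels of its words. Every other word belongs to that dialect with conditional probability $1/Q$. The same use of Jensen's inequality gives an expected gain of at least $L\log Q-QL^2\mu_*$.

If they are dependent, use the additional dialects. By Eq. (S8), the expected gain is at least $(L-1)\log Q-1-QL^2\mu_*$.

Averaging the two cases, and using $\log k\le L\log Q+1/Q$, proves Theorem 2(b). ∎

## S4. Corpora with several true topics

### S4.1 The upper bound

Write $W=W_1$. Optimizing the fitted topics for a given rule shows that

$$F\le-H(T)-D(p\|\pi)-L\,H(W\mid T).$$

Also $F_{\rm true}=-H(Z)-L\,H(W\mid Z)$. By the chain rule,

$$F_{\rm true}-F\ge D(p\|\pi)+\big[H(T\mid Z)-L\,I(W;T\mid Z)\big]+\big[L\,I(W;Z\mid T)-H(Z\mid T)\big].\tag{S9}$$

The first bracket is nonnegative by Eq. (1). Given $Z=i$, the entropy of $T$ is at most $\log K=o(L)$, and a topic with $p_t\le\eta$ has conditional size at most $\eta/f_i\to0$. Applying Theorem 1 for each $i$ shows that the first bracket is at least $\beta-o(1)$.

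The second bracket is positive unless

$$L\,I(W;Z\mid T)\le\log m+2.\tag{S10}$$

Suppose that Eq. (S10) holds. Let $\bar q_T$ be the law of $W$ given $T$. Compare both $\bar q_T$ and $\mu_Z$ with the law of $W$ given $(T,Z)$. Pinsker's inequality yields

$$\mathbb E\,d_{\rm TV}(\bar q_T,\mu_Z)\le\sqrt{I(W;Z\mid T)/2}+\sqrt{I(W;T\mid Z)/2}.$$

The right side tends to zero, because $I(W;T\mid Z)\le(\log K)/L$. The true topics are separated, so the one nearest to $\bar q_T$ is $\mu_Z$ with probability $1-o(1)$. Fano's inequality then gives $H(Z\mid T)=o(1)$.

In either case the second bracket is at least $-o(1)$. This proves Theorem 3(a). ∎

### S4.2 Equal sizes

For a symmetric model, put $\Delta=D(p\|\pi)=\log K-H(T)$. If $\Delta>2$, part (a) gives $F\le F_{\rm true}-2+o(1)$.

Suppose that $\Delta\le2$. Since $p\log(1/(Kp))\le1/(eK)$ for all $p>0$, we have

$$\mathbb E\big(\log(Kp_T)\big)_+\le\Delta+1/e\le3 .$$

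The topics larger than $K^{-1/2}$ therefore have total size at most $6/\log K$. Part (a), with $\eta=K^{-1/2}$, gives

$$F\le F_{\rm true}-1-\Delta+o(1).\tag{S11}$$

For the matching lower bound, give true topic $i$ its own $k_i=\lfloor f_iK\rfloor$ random dialects as in Sec. S3.1, and leave any remaining topics unused. For each document, choose the index $\hat Z$ that maximizes $f_i\prod_l\mu_i(W_l)$, breaking ties in a fixed way. Then apply the rule of Sec. S3.1 within that family. Equation (S8) holds document by document, so the average over the construction satisfies

$$\mathbb EF\ge\mathbb E\log\Big[f_{\hat Z}\prod_l\mu_{\hat Z}(W_l)\Big]-1-o(1)\ge F_{\rm true}-1-o(1).\tag{S12}$$

The maximum is thus $F_{\rm true}-1+o(1)$. By Eq. (S11), every model within $o(1)$ of it has $\Delta\to0$. This is the claim about the effective number of topics, and Pinsker's inequality gives $\sum_t|p_t-1/K|\to0$.

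By Eq. (S9), such a model also satisfies Eq. (S10), so $H(Z\mid T)\to0$. The fitted topics whose most frequent source is $i$ therefore have total size $f_i+o(1)$. Since $p$ is asymptotically uniform, there are $(f_i+o(1))K$ of them. This proves Theorem 3(b). ∎

### S4.3 Reproducibility

Draw two independent copies of the random model of Sec. S4.2, with rules $T$ and $T'$. For each copy, the gap between $F$ and the maximum is nonnegative, and it has mean $o(1)$ by Eq. (S12). The Cauchy–Schwarz inequality gives

$$\mathrm{BM}(T\to T')\le\sum_t\max_{t'}P(t,t')\le\Big(K\sum_{t,t'}P(t,t')^2\Big)^{1/2},$$

and the same bound holds in the other direction.

Take two independent documents. Let $\chi$ be the probability, over one copy of the construction, that they receive the same topic. Then $\mathbb E\sum_{t,t'}P(t,t')^2=\mathbb E\chi^2$.

Let $r$ count the positions of the second document that repeat a word seen in the first document or earlier in the second. If the first document receives dialect $J$, the $L-r$ new words all belong to $V_J$ with probability $J^{-(L-r)/L}$. By Eq. (S7),

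$$\chi\le K^{r/L}\,\mathbb E[1/J]\le K^{r/L}\,\frac{1+\log K}{\min_ik_i}.$$

Given the preceding words, each position is a repeat with probability at most $2L\mu_*$. Hence

$$\mathbb EK^{2r/L}\le\big(1+2L\mu_*(K^{2/L}-1)\big)^L=1+o(1).$$

It follows that $\mathbb E\,\mathrm{BM}=O(K^{-1/2}\log K)$. The sum of $\mathrm{BM}$ and the two likelihood gaps has mean $o(1)$, so some realization makes all three $o(1)$. This proves Theorem 3(c). ∎

## S5. Appendix: the variational bound at small concentration

Fix a document and a model with positive $\pi_t$. Let $\varphi_{it}$ be the variational probability that word $i$ comes from topic $t$, and put $n_t=\sum_i\varphi_{it}$. After optimizing the variational Dirichlet parameters, the bound of Ref. [1] is

$$\sum_{i,t}\varphi_{it}\log\frac{q_t(W_i)}{\varphi_{it}}+\log\frac{\Gamma(\kappa)}{\Gamma(\kappa+L)}+\sum_t\log\frac{\Gamma(\kappa\pi_t+n_t)}{\Gamma(\kappa\pi_t)} .$$

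Let $t^*$ maximize $n_t$, so that $n_{t^*}\ge L/K$. Using $\Gamma(x)=\Gamma(1+x)/x$, the last two terms equal

$$\log\frac{\pi_{t^*}L}{n_{t^*}}+\sum_{t\ne t^*}\log\frac{\kappa\pi_t}{\kappa\pi_t+n_t}+\log\frac{\prod_t\Gamma(1+n_t)}{\Gamma(1+L)}+o(1)$$

as $\kappa\to0$, uniformly in $\varphi$. The sum over $t\ne t^*$ is nonpositive, and it can stay bounded only if $n_t\to0$ for all $t\ne t^*$. The upper limit of the optimized bound is therefore at most $\max_t\log[\pi_t\prod_iq_t(W_i)]$. Assigning every word to the best topic attains this value in the limit. Averaging over documents gives $F$ in Eq. (4) for the best assignment rule.
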